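\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\EF}{\mathsf{EF}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\opt}{\mathsf{opt}}

\title{A Truly Subquadratic Price of EF1 for Additive Social Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of indivisible goods among $n$ agents when each assignment also has a value for society, which may be unrelated to the agents' preferences. For additive valuations and additive social impact, Flammini, Greco, and Varricchio showed that the price of envy-freeness up to one good ($\EF1$) lies between $n$ and $O(n^2)$. We improve the upper bound by a polynomial factor. In the same model, some complete $\EF1$ allocation is an $O(n^{1.99})$-approximation to the maximum utilitarian social impact, and one can be found in expected polynomial time. No restriction is placed on the number of goods or on the range of the values. Whether the price is linear remains open.
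\end{abstract}

\section{Introduction}
An authority that distributes resources often has an objective of its own. It wants each resource to go where it benefits society most, while the recipients only compare what they get with what the others get. Flammini, Greco, and Varricchio~\cite{FGV} model this by giving every agent a \emph{social impact} function besides her valuation. They measure the conflict by the \emph{price of fairness}: the largest possible ratio between the optimal social impact and the best social impact of a fair allocation.

They prove that this price is $\Theta(n)$ for $\EF2$, for proportionality up to one good, and for $\EF1$ under ordered valuations. For $\EF1$ under general additive valuations, the standard setting of the area, their bounds are $n$ and $O(n^2)$. The gap comes from instances in which the optimum is spread over about $n^2$ goods. On these instances, their algorithm is only guaranteed to give \emph{one} good to the agent whom society prefers for it.

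The obstacle is that all goods must be allocated. Suppose that society has one good in mind for each agent, worth $0$ to her and $1$ to everyone else. Handing out these goods is $\EF1$, but one further good of positive value to all cannot then be given to anybody. Envy-cycle elimination makes room for it by trading bundles, which destroys the social impact.

\paragraph{Our Contribution.}
We show that, for additive valuations and social impact, the price of $\EF1$ is $O(n^{1.99})$ (Theorem~\ref{thm:main} and Table~\ref{tab}). To our knowledge, this is the first bound of the form $O(n^{2-c})$ with a constant $c>0$.

\begin{table}[t]
\centering
\begin{tabular}{llll}
Price of $\EF1$ & Bu et al.~\cite{Bu} & Flammini et al.~\cite{FGV} & This paper\\\hline
Upper bound & $m$ & $O(n^2)$ & $O(n^{1.99})$\\
Lower bound & & $n$ & \\\hline
\end{tabular}
\caption{Bounds for $n$ agents and $m$ goods, with additive valuations and social impact.}\label{tab}
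\end{table}

The bound follows from a result about $\EF1$ alone (Theorem~\ref{thm:hits}). For large $n$, if about $5n^{1.99}$ goods have a designated recipient, at most $n$ per agent, then some complete $\EF1$ allocation gives a designated good to $\lfloor n^{0.01}\rfloor$ agents.

The proof has three cases. In the first, a group of agents builds bundles that each contain a designated good of every member, so trades within the group do no harm. In the second, we build bundles that few agents want. In the third, many agents are almost indifferent within a large set of goods, and can absorb whatever is left of a reserved part of that set. We then allocate the other goods first and use the reserved ones to correct the envy.

\paragraph{Related Work.}
The closest work is~\cite{FGV}, whose decomposition of the optimum is our starting point. Earlier, Bu et al.~\cite{Bu} gave an $m$-approximation for the same objective subject to $\EF1$. Deligkas et al.~\cite{Del} study the complexity of deciding whether an allocation of maximum social impact can be fair, and use the gadget above in a reduction. When the social impact coincides with the valuations and these are normalized, the price of $\EF1$ is $\Theta(\sqrt n)$~\cite{BBS,Bei}.

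We use several known ideas. Envy-cycle elimination is due to Lipton et al.~\cite{Lip}, and its combination with picking in topological order to Biswas and Barman~\cite{BB}. Lemma~\ref{lem:reach} is a variant of a bound of Asinowski et al.~\cite{AKM} on the houses used by Pareto optimal matchings. The deletion of Hall violators in Case~2 follows Gan et al.~\cite{GSV}. The iterated matching in Case~3 is a weighted form of the one of Brustle et al.~\cite{Bru}.

\section{Preliminaries}
There are $n$ agents and $m$ goods. Agent $i$ has a valuation $v_i$ and a social impact function $s_i$, both additive and non-negative. An allocation $\mathcal A=(A_1,\dots,A_n)$ is a partition of all the goods, unless it is called partial. It is $\EF1$ if, for all $i,j$ with $A_j\ne\emptyset$, some $g\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j\setminus\{g\})$.

\paragraph{Envy.}
The \emph{envy} of $h$ towards a bundle $X$ is $v_h(X)-v_h(A_h)$. A bound on ``the envy of $h$'' refers to all the other bundles. A bundle keeps its identity when it receives goods or changes hands. The \emph{envy graph} has an arc from $h$ to $j$ if the envy of $h$ towards $A_j$ is positive. \emph{Rotating} a cycle gives each agent on it the bundle she points to. This increases no envy and reduces the number of arcs. In a \emph{topological order}, the tail of every arc comes before its head. To \emph{pick} from a set is to take one's favorite remaining good in it.

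\paragraph{Social Impact.}
Let $\SW(\mathcal A)=\sum_i s_i(A_i)$. An optimal allocation $\OPT$ gives each good $g$ to an agent attaining its \emph{weight} $\max_i s_i(g)$, and $\opt=\SW(\OPT)$. Let $\Delta$ consist of the $n$ heaviest goods of each $\OPT_i$, or all of them if there are fewer. Write $\opt=\opt_1+\opt_2$, where $\opt_1$ is the weight of $\Delta$.

\begin{fact}[\cite{Bu}; see also {\cite[Section 4.3]{FGV}}]\label{f:one}
An $\EF1$ allocation with $\SW\ge\max_{i,g}s_i(g)$ can be computed in polynomial time.
\end{fact}
\begin{fact}[{\cite[Algorithm 2, Proposition 2, and the proof of Lemma 2]{FGV}}]\label{f:two}
An $\EF1$ allocation with $\SW\ge\opt_2/n$ can be computed in polynomial time.
\end{fact}

\section{Approximating the Social Impact subject to EF1}\label{sec:main}

\begin{theorem}\label{thm:main}
For additive valuations and additive social impact, an $\EF1$ allocation that is an $O(n^{1.99})$-approximation to $\opt$ exists and can be computed in expected polynomial time.
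\end{theorem}

We derive it from the following statement.

\begin{theorem}\label{thm:hits}
Let $n$ be sufficiently large and $t=\lfloor n^{1/100}\rfloor$. Let $O_1,\dots,O_n$ be disjoint sets of at most $n$ goods each, with $\sum_i|O_i|\ge5n^2/t$. For additive valuations, there is an $\EF1$ allocation with $A_i\cap O_i\neq\emptyset$ for at least $t$ agents $i$. It can be computed in expected polynomial time.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z=\lceil5n^2/t\rceil$ and let $w_{\max}$ be the largest weight. If $|\Delta|<z$ or $n$ is bounded, Facts~\ref{f:one} and~\ref{f:two} suffice. Otherwise, apply Theorem~\ref{thm:hits} to the $z$ heaviest goods of $\Delta$, split according to $\OPT$. If $w$ is the least of their weights, we get $\SW\ge tw$. Since $\opt\le zw_{\max}+n^2w+\opt_2$, the best of the three allocations is a $(z+n^2/t+n)$-approximation.
\end{proof}

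The rest of the paper proves Theorem~\ref{thm:hits}. We omit roundings that do not matter, and set
\begin{gather*}
\sigma=4t,\qquad k=n/t,\qquad L=\lceil3\log_2n\rceil,\qquad \rho=n/t^{15},\qquad \eta=1/(\rho+2),\\
\xi=n^2/t^4,\qquad \varepsilon=t^{59}/n,\qquad f=t^{-43},\qquad b=t^{80}.
\end{gather*}
Estimates involving these parameters use $n=(1+o(1))t^{100}$ and $L=t^{o(1)}$.

\paragraph{Normalization.}
We may assume that each agent's values for the goods are positive and distinct, since a small enough perturbation keeps every violated $\EF1$ inequality violated. For integer values, add $j/(m+1)^2$ to the $j$-th good.

Let each agent in turn pick one good. Set these goods aside, and scale each valuation so that the agent's own pick is worth $1$. From now on we consider only the remaining goods, whose values lie in $(0,1)$. A partial allocation is \emph{safe} if every envy is at most $1$. A complete safe allocation becomes $\EF1$ when each agent gets back her first pick.

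\begin{lemma}\label{lem:complete}
A safe partial allocation with an acyclic envy graph extends to a complete safe allocation.
\end{lemma}
\begin{proof}
Run round-robin on the unallocated goods in topological order. If $h$ envies $j$, she picks before $j$, and her envy does not grow. Otherwise it grows by at most $1$, from a non-positive value.
\end{proof}

\paragraph{Owners and Targets.}
Fix a run of round-robin on all the goods, the \emph{reference run}. Let $C_h$ consist of the first $\rho$ picks of agent $h$, and let $\beta_h$ be her value for the last of these. Delete from the sets $O_i$ the goods set aside and those taken in the first $2\rho L^2$ rounds of the reference run. These are $o(n^2/t)$ goods, so at least $k$ sets retain at least $2k$ goods.

Choose $k$ such agents, the \emph{owners}. For each owner $i$, keep $k$ goods of $O_i$ whose values under $v_i$ differ by at most $1/2$, and call them her \emph{targets}. Every target is worth at most $\beta_h$ to every agent $h$. It suffices to find a \emph{solution}: a complete safe allocation in which $t$ owners hold one of their own targets.

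\paragraph{The Case Distinction.}
For an owner $i$, let $H_i$ be the set of targets of other owners that she values above $1-\eta$. She is \emph{narrow} if $|H_i|<\xi$. Otherwise she is \emph{broad}, and we shrink $H_i$ to exactly $\xi$ goods. An agent $h$ \emph{dislikes} a target $g$ if $v_h(g)<(1-\varepsilon)\beta_h$. For broad $i$, agent $h$ is \emph{flat on $H_i$} if she dislikes at most $f\xi$ of its goods. One of the following holds.
\begin{enumerate}[leftmargin=2cm]
\item[\bf Case 1)] At least $k/2$ owners are narrow.
\item[\bf Case 2)] At least $k/2$ owners $i$ are broad and have fewer than $3b$ agents flat on $H_i$.
\item[\bf Case 3)] For some broad owner $i$, at least $3b$ agents are flat on $H_i$.
\end{enumerate}

\section{Placing Targets in Prescribed Bundles}
This section shows how to give an agent someone else's target while creating very little envy.

A \emph{round} gives one good to each participating agent. Her \emph{loss} in the round is her largest value for a good handed out in it, minus her value for the good she receives. Her envy grows by at most her loss. A round is \emph{greedy} if all $n$ agents take part and each prefers her good to all the goods left afterwards. A set $M\subseteq P$ is \emph{$r$-closed in $P$} if it can be split among the agents, at most $r$ goods each, so that everyone prefers each of her goods to every good of $P\setminus M$.

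\begin{lemma}\label{lem:reach}
If $r\le n$ and $M$ is $r$-closed in $P$, then any $rL$ consecutive greedy rounds started on $P$ take all of $M$.
\end{lemma}
\begin{proof}
Consider $r$ consecutive rounds, after which $x$ goods of $M$ remain. In the splitting of $M$, these belong to at least $x/r$ agents. In each of the rounds, each such agent receives something she prefers to one of her goods in $M$, hence a good of $M$. So these rounds take at least $x$ goods of $M$. Thus every $r$ rounds at least halve what remains of $M$, and $|M|\le n^2<2^L$.
\end{proof}

\subsection{Ladders}
Fix a set $P$ of goods, an agent $j$ called the \emph{guide}, and $r\le n$. Let $X=nrL^2t^2$ and $W=\lfloor|P|/X\rfloor-1$. The \emph{ladder} on $P$ is the chain $P=P_0\supset P_1\supset\dots\supset P_W$ defined as follows. \emph{Shelf} $\ell$ is the set $F_\ell$ taken by $rL$ rounds of round-robin on $P_\ell$. We obtain $P_{\ell+1}$ by deleting $F_\ell$ and then the guide's favorite goods, until $X$ goods have been deleted in all. We call $P_W$ the \emph{bottom}. Write
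\[
\tau_h(\ell)=\max_{g\in P_\ell}v_h(g),\qquad\delta_h(\ell)=\tau_h(\ell)-\tau_h(\ell+1)>0,\qquad\delta_h(I)=\sum_{\ell\in I}\delta_h(\ell)\le1 .
\]

Suppose that agents pick from shelf $\ell$ in any order, at most $r$ times each. Had they picked from all of $P_\ell$, they would have taken an $r$-closed set, which lies in $F_\ell$ by Lemma~\ref{lem:reach}. So the two runs coincide. Hence \emph{an agent $h$ prefers her pick from shelf $\ell$ to every good of $P_\ell\setminus F_\ell$, and values it between $\tau_h(\ell+1)$ and $\tau_h(\ell)$.}

\begin{definition}
An \emph{$(r,J)$-team} is a set of $\sigma$ owners, its \emph{members}, each guiding five ladders with $W\ge t^4J$, all on disjoint sets of goods. For each ladder and each member $i$ other than its guide, there must be a \emph{marked} target $o$ of $i$ and a \emph{position} $p$, with $2\sigma\le p<W$, such that:
\begin{enumerate}[label=(T\arabic*)]
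\item $o\in P_p\setminus(F_p\cup P_{p+1})$;
\item for each member $h\ne i$, the interval $[p-2\sigma,p]$ avoids the $J$ indices of this ladder where $\delta_h$ is largest. In particular, $\delta_h\le1/J$ on this interval.
\end{enumerate}
The \emph{margin} $d_i$ of a member $i$ is the maximum of $1-\tau_i(p)+v_i(o)$ over her marked targets.
\end{definition}

\begin{lemma}\label{lem:team}
Let $Y$ consist of equally many targets, at least $t^2$, from each of a set of owners, with $|Y|\ge t^8Jrn$. With probability $1-o(1)$, a uniformly random sequence of $\sigma$ distinct such owners is an $(r,J)$-team whose ladders lie in $Y$.
\end{lemma}
\begin{proof}
Split $Y$ in advance into $5\sigma$ pools, each with equally many goods of every owner. Assign five pools to each place in the sequence. Each ladder has $W=\Omega(t^5J/L^2)\ge t^4J$.

Fix a ladder and a place $i$ other than its guide's, and condition on the other members. This determines the ladder and the goods eligible to be marked. The shelves hold at most a $1/(Lt^2)$ fraction of the pool. The bottom and the excluded positions hold a fraction of at most
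\[
\frac{2+2\sigma+\sigma J(2\sigma+1)}{W}=O(L^2/t^3).
\]
Member $i$ is uniform over at least half of the owners. So she has no eligible target with probability $o(t^{-2})$. A union bound over at most $5\sigma^2$ pairs concludes the proof.
\end{proof}

\subsection{Plain rounds and planting}
We will declare some agents \emph{lenient} and the others \emph{strict}. A \emph{plain round} first rotates envy cycles of strict agents until none is left. The strict agents then pick from a common shelf, in a topological order of the envy graph restricted to them. Finally, each lenient agent receives a good that every strict agent values less than her own pick.

In a plain round, lenient agents keep their bundles, and the envy of a strict agent towards these bundles does not grow. A strict agent with envy at most $1$ retains this bound, since she prefers her new good to that of every agent she envies.

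Let $o$ be a marked target of $i$ at position $p$, let $\ell\le p$, and let $j$ be lenient. To \emph{plant $o$ with $j$ at shelf $\ell$} is to play the plain round in which $j$ receives $o$ and all the others pick from shelf $\ell$. By (T1), the losses are bounded as follows.
\begin{itemize}
\item An agent $h\neq j$ loses at most $\delta_h(\ell)$.
\item If $j$ is the guide, she loses at most $\delta_j([\ell,p])$, because $v_j(o)\ge\tau_j(p+1)$.
\item If $j=i$, she loses at most $\tau_i(\ell)-v_i(o)$.
\end{itemize}

\begin{proposition}\label{prop:margin}
Let $\alpha>0$, and consider an $(r,J)$-team with $r\ge\sigma$ and $J\ge6\sigma^3/\alpha$. There is a solution if some set $S$ of $t$ members satisfies one of the following.
\begin{enumerate}[label=(\roman*)]
\item $d_i\ge\alpha$ for all $i\in S$.
\item $d_i<\alpha$ for all $i\in S$, and one good outside the ladders can be given to every agent so that each $i\in S$ holds her own target, has envy at most $1-\alpha$, and is envied by nobody outside $S$.
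\end{enumerate}
\end{proposition}
\begin{proof}
Let the agents of $S$ be lenient and all others strict. In case (i), start from the empty allocation. For each $i\in S$, plant with $i$ the marked target attaining $d_i$, at the shelf of its position. She loses at most $1-d_i$. In case (ii), start from the given partial allocation.

Next, for all distinct $i,j\in S$, plant with $j$ an unused marked target of $i$ from a ladder guided by $j$. If its position is $p$, then $\tau_i(p)\ge1-d_i$. We can therefore use a shelf $\ell\in[p-2\sigma,p-1]$ with $\delta_i(\ell)\le d_i/(2\sigma)$.

Agent $i$ loses at most $d_i/2$ in total when her targets are planted with others. By (T2), she loses at most $t^2(2\sigma+1)/J\le\alpha/2$ in total when the targets of others are planted. In both cases her envy is at most $1$, so the allocation is safe. No shelf is used in more than $\sigma$ rounds.

Nobody outside $S$ envies a bundle held in $S$, and each such bundle contains a target of every agent of $S$. Eliminating all envy cycles thus only permutes these bundles within $S$. Lemma~\ref{lem:complete} gives a solution.
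\end{proof}

\section{Finding a Solution in Cases 1 and 2}

\subsection{Case 1: many narrow owners}
Put half of the targets of each narrow owner in $Y$, and the other half in $Y'$. With $r=\sigma$ and $J=6\sigma^3/\eta$, we have $t^8Jrn=O(n^2/t^3)$, while $|Y|\ge k^2/4$. So Lemma~\ref{lem:team} applies.

Partition the narrow owners at random into groups of size $\sigma$. For a group $G$, let $H_G=\bigcup_{i\in G}H_i$. The expected number of targets of $G$ in $H_G$ is $O(\sigma^2\xi/k)=O(k)$. Hence, with probability $1-o(1)$, there are $\Omega(k/t)$ groups $G$ that are teams and have at most $tk/2$ of their targets in $H_G$. Keep only these groups. For each, run a separate \emph{trial} in which all $n$ agents pick once from $Y'\setminus H_G$.

We claim that, in some trial, $2t$ members still have a target in $Y'\setminus H_G$ at the end. Suppose not. Call a target \emph{lost} if it is picked in the trial of its owner's group. Each group loses at least $2t\cdot k/2-tk/2=tk/2$ targets, so $\Omega(k^2)$ targets are lost. By convexity, there are $\Omega(k^4/n)=\Omega(n^3/t^4)$ pairs of targets lost to the same picker.

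Consider such a pair $g,g'$, where the picker prefers $g'$, and let $G$ be the group of the owner of $g$. Then $g'$ lies in $H_G$ or was picked earlier in the trial of $G$. Moreover, $(G,g')$ determines the pair: $g'$ determines the picker, who picks only once in that trial. So there are at most $(k/\sigma)(\sigma\xi+n)=O(n^3/t^5)$ pairs, a contradiction.

Take the $2t$ members given by the claim. If $t$ of them have margin at least $\eta$, apply Proposition~\ref{prop:margin}(i) with $\alpha=\eta$. Otherwise, let $t$ of them with margin below $\eta$ replace their trial picks by their remaining targets. No other agent envies them. Each good handed out is either a target of such a member $i$ or worth at most $1-\eta$ to her. Her envy is thus at most $\max\{1/2,1-\eta\}=1-\eta$, and Proposition~\ref{prop:margin}(ii) applies.

\subsection{Case 2: few flat agents}
Consider the owners described in Case~2, and join two of them if one is flat on the other's set. This graph has average degree below $6b$, and $k/b\gg t$. So it has an independent set $S$ of size $t$. Fewer than $3bt$ agents are flat on some $H_i$ with $i\in S$. Each $i\in S$ is flat on $H_i$, since $\eta\le\varepsilon$.

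For each $i\in S$, we build $K=10bt$ \emph{offers of type $i$}, all disjoint. Each consists of a target of $i$ and $\rho+2$ goods of $H_i$. Let $H'_i$ be $H_i$ without the $tk=o(f\xi)$ targets of $S$. Give each good an independent uniform label in $S\times[K]$. With high probability, every $H'_i$ contains at least $\xi/(2tK)\ge\rho+2$ goods of each label. The $x$-th offer of type $i$ takes $\rho+2$ random goods of $H'_i$ with label $(i,x)$. By symmetry, they form a uniformly random subset of $H'_i$ of this size.

An agent $h$ who is not flat on $H_i$ dislikes at least $f\rho/2=t/(2\varepsilon)$ of these goods in expectation. By the Chernoff bound for sampling without replacement, with high probability every such agent dislikes at least $3/\varepsilon$ goods in every offer of type $i$. Since $v_h(C_h)\ge\rho\beta_h$, an offer $D$ of type $i$ then satisfies:
\begin{itemize}
\item $v_h(D)\le(\rho+3)\beta_h\le v_h(C_h)+3$ for every $h$;
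\item $v_h(D)\le\rho\beta_h\le v_h(C_h)$ if $h$ is not flat on $H_i$;
\item $v_i(D)\ge(\rho+2)(1-\eta)=\rho+1>v_i(C_j)$ for every $j$.
\end{itemize}

Let the \emph{grade} of $D$ for $h$ be $\lceil v_h(D)-v_h(C_h)\rceil\le3$. An agent is \emph{active} if some remaining offer has positive grade for her, and she is then adjacent to the remaining offers of highest grade. While no matching covers the active agents, take a set of them with fewer neighbors than elements, which exists by Hall's theorem, and delete these neighbors. This lowers the highest grade of each agent in the set. In all, fewer than $3\cdot3bt<K$ offers are deleted.

Start from the safe partial allocation $(C_1,\dots,C_n)$, and let each active agent replace her bundle by her matched offer. Nobody's value decreases, and every envy towards an offer is at most $1$. So the result is safe.

An offer of each type survives the deletions. Thus each $i\in S$ is active, and she is matched to type $i$ because $S$ is independent. She prefers this offer to every bundle that is not of type $i$. She therefore still holds one of her targets after all envy cycles are eliminated. Lemma~\ref{lem:complete} gives a solution.

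\section{Finding a Solution in Case 3}
In this case the margins may be too small to cover the losses caused by planting. Other agents must then compensate the members by accepting slightly worse goods. Who can afford to do so depends on how the rest of the goods are divided. We therefore allocate the rest first, and keep a set $Z$ for planting and compensation. Flat agents will absorb what is left of $Z$.

\subsection{The reserved goods}
Let $H$ be a set $H_i$ on which at least $3b$ agents are flat. Choose a set $U_2$ of $t^{41}$ flat agents, and delete from $H$ the at most $\xi/t^2$ goods that one of them dislikes. At least $\xi/(4k)$ owners outside $U_2$ still have $\xi/(4k)$ targets in $H$. Fix a \emph{packet} of that many such targets for each of them.

Let $Z$ be the union of $t^{24}$ distinct random packets, so that $|Z|=(1+o(1))t^{21}n/4$. A flat agent dislikes at most $4fkt^{24}=4n/t^{20}$ goods of $Z$ in expectation. By Markov's inequality, with probability $1-o(1)$ at least $2b$ flat agents dislike at most $n/t^{19}$ goods of $Z$. Choose a set $U_1$ of $b-t^{41}$ of them, avoiding $U_2$ and the owners of the drawn packets. The $b$ agents of $U_1\cup U_2$ are the \emph{buffers}.

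Put in $Y$ the half of each drawn packet that its owner prefers. The other half is her \emph{reserve}. Set
\[
R=100\sigma^4,\qquad\theta=1/(1000\sigma^4),\qquad J=t^8 .
\]
Lemma~\ref{lem:team} gives an $(R,J)$-team with ladders in $Y$. If $t$ members have margin at least $\theta$, Proposition~\ref{prop:margin}(i) gives a solution. Otherwise, fix a set $S$ of $3t$ members with margin below $\theta$. From now on, ``member'' refers to $S$. Every marked target $o$ of $i\in S$ satisfies
\begin{equation}\label{eq:gap}
\tau_i(p)-v_i(o)>1-\theta .
\end{equation}

Let $N$ be the set of agents who are neither members nor buffers. Remove from $Z$ fewer than $b$ goods, taken from the reserve of a non-member, so that
\begin{equation}\label{eq:count}
|Z|=R(n-b)+bQ
\end{equation}
for an integer $Q$. Then $Q=(1+o(1))n/(4t^{59})$, and $\varepsilon Q\le1/2$. The agents of $S\cup N$ will play exactly $R$ rounds on $Z$, and each buffer will get $Q$ goods of $Z$.

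\subsection{Small losses and their repayment}
For an interval $I=[x,y]$ of indices of a ladder, let $I^{+c}=[x-c,y+c]$. We call $I$ \emph{$c$-calm} if $I^{+c}\subseteq[0,W-1]$ and $\delta_i(I^{+c})\le\theta$ for all $i\in S$. Over all ladders, let $\mu_i$ be the maximum of $\delta_i(I)$ for $3$-calm $I$, and $\mu'_i$ the maximum for $1$-calm $I$. Then $\mu_i\le\mu_i'\le\theta$. If $I$ is $3$-calm, then $I^{+2}$ is $1$-calm, and so
\begin{equation}\label{eq:calm}
\delta_i(I^{+2})\le\mu'_i .
\end{equation}

\begin{lemma}\label{lem:calm}
\begin{enumerate}[label=(\alph*)]
\item Let $o$ be a marked target of $i\in S$ at position $p$. Then $\{p-4\}$ is $3$-calm. If $o$ is planted at shelf $p-4$ with the guide $j\in S$ of its ladder, each member $h$ loses at most $5\mu_h$, and the envy of $i$ towards the bundle of $j$ falls by at least $1-\theta$. If it is planted there with $i$, each other member $h$ loses at most $\mu_h$.
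\item Some shelf $\ell$, called the \emph{idle shelf}, satisfies $\delta_i(\ell)\le\mu_i/R$ for all $i\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By~\eqref{eq:gap}, $\delta_i([p-7,p-1])\le1-\tau_i(p)<\theta$. For the other members, (T2) gives the bound $7/J\le\theta$. So $\{p-4\}$ is $3$-calm, and each picking member $h$ loses at most $\mu_h$.

At most $7\sigma/\theta+6<J$ singletons of the ladder fail to be $3$-calm. Thus one of the $J$ indices with largest $\delta_j$ is $3$-calm, and (T2) gives $\delta_j([p-4,p])\le5\mu_j$. The fall in the envy of $i$ follows from~\eqref{eq:gap}.

(b) A ladder has $W\ge t^{12}$, so it contains more than $\sigma/\theta$ disjoint intervals of length $\sigma R+6$. For each member, $\delta_i$ exceeds $\theta$ on fewer than $1/\theta$ of them. Hence some interval $I$ of length $\sigma R$ is $3$-calm. Since $\sum_{\ell\in I}\sum_{i\in S}\delta_i(\ell)/\mu_i\le\sigma$, some $\ell\in I$ is as required.
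\end{proof}

The next lemma removes a small excess of envy. An agent with such an excess is either repaid, or moves to a bundle from which she has almost no envy. Only $S\cup N$ takes part.

\begin{lemma}\label{lem:repay}
Let $D\subseteq S$ be a set of \emph{debtors}. Let each other agent be lenient, or strict with envy at most $1$. Suppose that each $i\in D$ has a $1$-calm interval $I_i$ and numbers $c_i>\lambda_i\ge\max_{j\in D}\delta_i(I_j^{+1})$, and that her envy is at most $c_i+q\,\delta_i(I_i)$ for an integer $q$. We can play $q$ rounds for each $j\in D$, with rotations of envy cycles in between, so that:
\begin{enumerate}[label=(\roman*)]
\item every agent $h$ loses at most $\delta_h(I_j^{+1})$ in a round for $j$;
\item strict agents keep envy at most $1$, and lenient agents keep their bundles;
\item each debtor $i$ either keeps her bundle and ends with envy at most $c_i$, or \emph{moves} and ends with envy at most $(q+1+q|D|)\lambda_i$. She moves at most once, and only to a bundle towards which her envy exceeds $c_i-\lambda_i$.
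\end{enumerate}
\end{lemma}
\begin{proof}
Before each round, form the following subgraph of the envy graph. A strict agent points to everyone she envies. A debtor $i$ points to those towards whom her envy exceeds $c_i-\lambda_i$. A lenient agent points to nobody. While this graph has a cycle, rotate it, treat the debtors on it as lenient from then on, and update the graph.

In a round for $j$, with $I_j=[x,y]$, the agents reachable from $j$ by a non-empty path pick from shelf $y+1$. All others, including $j$, pick from shelf $x-1$. Both groups pick in topological order. This gives (i). Every agent prefers her new good to that of anyone she points to, which gives (ii).

Consider a debtor $i$ who has not moved. Along an arc, her envy does not grow, and in a round for $i$ it falls by at least $\tau_i(x)-\tau_i(y+1)=\delta_i(I_i)$. Where there is no arc, it is at most $c_i$ after the round. So her excess over $c_i$ never grows, and it vanishes after her $q$ rounds.

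If she moves, her value rises by more than $c_i-\lambda_i$, leaving her with envy at most $(q+1)\lambda_i$. Each later round adds at most $\lambda_i$.
\end{proof}

\subsection{Allocating the goods outside $Z$}
We first fix the schedule of \emph{Stage 1}, which will be played afterwards. All planting is done at shelf $p-4$, as in Lemma~\ref{lem:calm}(a).
\begin{enumerate}
\item For all distinct $i,j\in S$, plant with $j$ the marked targets of $i$ in the first two ladders of $j$.
\item Plant with each $i\in S$ her marked target in the fifth ladder of another member.
\item Apply Lemma~\ref{lem:repay} with $D=S$, $q=11\sigma^2$, and $3$-calm intervals $I_i$ such that $\delta_i(I_i)=\mu_i$.
\end{enumerate}
There are at most $12\sigma^3$ rounds. Each has a $3$-calm \emph{interval}, namely $\{p-4\}$ or $I_i$. For $h\in N$, let $\gamma_h>0$ be the sum of $\delta_h(I^{+1})$ over these rounds, where $I$ is the interval of the round. It bounds her total loss in Stage~1, whatever the picking orders.

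The \emph{base allocation} is built in rounds, using dummy goods of value $0$ as needed. Set $w_h=1/\gamma_h$ for $h\in N$, $w_h=2$ for $h\in U_1$, and $w_h=4$ for $h\in U_2$. In each round, the members pick first. The other agents then receive distinct goods $g_h$ maximizing $\sum_hw_hv_h(g_h)$. The buffers sit out the $Q-R-1$ rounds that follow round $\rho L$. We call these rounds \emph{special}, and the others \emph{ordinary}. The goods of $Z$ stay available until the last special round, and are then withdrawn. We continue until all other goods are allocated.

Every agent prefers the good she receives to all those left after the round. Applying Lemma~\ref{lem:reach} in both directions gives two properties.
\begin{enumerate}[label=(B\arabic*)]
\item The goods taken up to the last special round form a $2\rho L$-closed set. They are thus taken in the first $2\rho L^2$ rounds of the reference run, and include no target. So $Z$ is untouched, and each agent prefers her goods from special rounds to every good of $Z$.
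\item The $\rho$-closed set $\bigcup_hC_h$ is gone after $\rho L$ base rounds. So every good handed out in a special round is worth at most $\beta_h$ to every agent $h$.
\end{enumerate}

By linear programming duality, each matching has prices $\pi(g)\ge0$, equal to $0$ on unmatched goods, such that
\[
w_hv_h(g_h)-\pi(g_h)\ge w_hv_h(g)-\pi(g)
\]
for every good $g$ available to the matching. For $h\notin S$, let $\pi_h$ be the total price of her goods.
\begin{enumerate}[label=(B\arabic*),start=3]
\item For $h\in N$, the envy of $h$ is at most $1-\pi_h/w_h$. The same holds for a buffer $h$ if only ordinary rounds are counted. Also, $\pi_h\le w_h$.

Indeed, $v_h(g_h)-\pi(g_h)/w_h$ is non-negative and at least her value for any good of a later round. Compare each of her goods with the good that a bundle receives in her next round, and bound the first good of that bundle by $1$. Applying this to her own bundle gives $\pi_h\le w_h$.
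\item For $h,j\notin S$, counting any set of rounds in which both take part, the envy of $h$ towards $j$ is at most $\pi_j/w_h$. If both are buffers, her total envy towards $j$ is at most $(\pi_j-\pi_h)/w_h$. Both bounds follow by summing the dual inequality with $g=g_j$.
\item A member has envy at most $1$ towards other members. In every round, she values her good at least as much as that of any non-member.
\end{enumerate}

Call $h\in N$, and her base bundle, \emph{heavy} if $\pi_h\ge1$, and \emph{light} otherwise. By (B3), a heavy agent has envy at most $1-\gamma_h$, so she can afford all of Stage~1. By (B4), each $h\in N$ has envy at most $\gamma_h$ towards a light bundle.

\subsection{The rounds on $Z$}
In this subsection we ignore the buffers and their bundles.

\begin{proposition}\label{prop:rounds}
Starting from the base allocation, we can play exactly $R$ rounds on $Z$ so that the allocation to $S\cup N$ is safe and $t$ members hold their own targets. Besides rotations of envy cycles, we use at most one further operation. In it, $t$ members each give back a good of $Z$, and $t$ light bundles each gain a good from the reserve of the member holding it.
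\end{proposition}
\begin{proof}
\emph{Stage 1.} Let the light agents be strict and the heavy agents lenient. The members are lenient in the first two steps, which take at most $2\sigma^2$ rounds. A member loses at most $1$ when she receives her own target. By (B5) and Lemma~\ref{lem:calm}(a), after these steps the envy of member $i$ is at most $1+10\sigma^2\mu_i$ towards the bundles of $N$. Towards another member's bundle, it is at most
\[
2+10\sigma^2\theta-2(1-\theta),
\]
and so it stays below $1/2$ throughout the stage.

Thus Lemma~\ref{lem:repay} applies with $c_i=1-\mu_i$ and, by~\eqref{eq:calm}, $\lambda_i=\mu_i'$. At the end, every agent of $N$ has envy at most $1$. A member who did not move holds her own target and has envy at most $1-\mu_i$. A member who moved has envy at most $12\sigma^3\mu'_i$. She holds a light bundle, since she cannot move to a member's original bundle and heavy agents keep theirs.

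Suppose that $t$ members did not move. Play the remaining rounds as plain rounds at the idle shelf, with $N$ strict and $S$ lenient. Member $i$ loses at most $\mu_i$ in total, and we are done.

\smallskip
\emph{Stage 2.} Otherwise, choose a set $M$ of $2t$ members who moved. Let them be lenient and everybody else strict. Each $h\in N$ now has envy at most $2\gamma_h$ towards the bundles of $M$.

For each round of Stage~1, with interval $I=[x,y]$, play two plain rounds in which the strict agents pick from shelf $x-2$ and $M$ picks from shelf $y+2$. Each of these lowers the envy of $h\in N$ towards the bundles of $M$ by at least
\[
\tau_h(x-1)-\tau_h(y+2)=\delta_h(I^{+1}).
\]
Afterwards, nobody in $N$ envies these bundles. By~\eqref{eq:calm}, each $i\in M$ loses at most $\mu_i'$ per round.

Next, for all $j\in M$ and $i\in S\setminus\{j\}$, plant with $j$ the marked targets of $i$ in the third and fourth ladders of $j$. By Lemma~\ref{lem:calm}(a):
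\begin{itemize}
\item no strict agent envies a bundle of $M$, since for strict members the envy is at most $1-2(1-\theta)$;
\item each $i\in M$ has envy at most $(12\sigma^3+24\sigma^3+10\sigma^2)\mu'_i\le40\sigma^3\mu'_i$;
\item her envy towards the other bundles of $M$ is at most $40\sigma^3\theta-2(1-\theta)<-1$.
\end{itemize}

Split $M$ into $t$ \emph{donors} and $t$ \emph{receivers}. Each donor gives back a good of her bundle that came from a shelf, and this good is kept for the buffers. Each receiver takes a target from her own reserve. Strict agents still have envy at most $1$, and receivers have envy at most $40\sigma^3\theta$. A donor $i$ has envy at most $1+40\sigma^3\mu'_i$.

Apply Lemma~\ref{lem:repay} with the donors as debtors and the receivers lenient. Use $q=40\sigma^3$, $c_i=1$, $\lambda_i=\theta$, and $1$-calm intervals with $\delta_i(I_i)=\mu_i'$. Since $(q+1+qt)\theta<1$, every donor ends with envy at most $1$, whether or not she moves.

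Fewer than $R$ rounds have been played. Play the rest as plain rounds at the idle shelf, with only the receivers lenient. The receivers keep their targets, and their envy ends at most $(40\sigma^3+R)\theta<1$.
\end{proof}

\subsection{Completing the allocation}
By~\eqref{eq:count}, exactly $bQ$ goods remain. Each buffer receives $Q$ of them, as follows:
\begin{enumerate}[label=(\alph*)]
\item for each of the $R$ rounds, one good from the bottom of the ladder used in that round;
\item for each round of Stage~1, four more goods from the bottom of its ladder;
\item three goods from the reserve of each member;
\item an equal share of everything left, which is at least $Q/2$ goods.
\end{enumerate}
Order the buffers with $U_1$ before $U_2$, and by increasing $\pi_u$ within each set. From each source, the buffers in this order take their favorite goods, each taking her whole quota at once.

No buffer gets a good she dislikes. Those in $U_2$ dislike nothing in $Z$. One in $U_1$ dislikes at most $n/t^{19}$ goods, and more than that remain in the source after her turn. Indeed, a bottom has at least $nRL^2t^2$ goods, of which at most $5Rb$ are taken in (a) and (b). A reserve has $\Omega(n/t^3)$ goods, of which $3b$ are taken in (c). In (d), at least $t^{41}Q/2=\Omega(n/t^{18})$ goods are left for $U_2$. So buffer $u$ values her goods from $Z$ at least
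\begin{equation}\label{eq:buffer}
(1-\varepsilon)Q\beta_u\ge(Q-\tfrac12)\beta_u .
\end{equation}
It remains to bound the envy in the pairs that involve a buffer.

\paragraph{Envy of a buffer $u$ towards $S\cup N$.}
By (B3), ordinary base rounds contribute at most $1$. A bundle not held by a receiver has at most $(Q-R-1)+R=Q-1$ other goods. Each is a target or comes from a special round, so by (B2) it is worth at most $\beta_u$. By~\eqref{eq:buffer}, the envy is at most $1$.

A receiver's bundle has $Q$ other goods, which contribute at most $1/2$. This bundle is light, so by (B4) the ordinary rounds contribute at most $1/w_u\le1/2$.

\paragraph{Envy between buffers.}
Towards a later buffer, the goods of $Z$ contribute at most $0$, and the base at most $1$. Towards an earlier buffer, the goods of $Z$ contribute at most $1/2$ by~\eqref{eq:buffer}. By (B3) and (B4), the base then contributes at most $0$ within $U_1$ or within $U_2$, and at most $2/4$ from $U_2$ towards $U_1$.

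\paragraph{Envy of $h\in S\cup N$ towards a buffer $u$.}
Rotations only raise the value of $h$. So her final value is at least that of her base bundle plus the goods she received in the $R$ rounds, minus any good she gave back. Let $z_h=\max_{g\in Z}v_h(g)\le1$. By (B1), her goods from special rounds are worth at least $(Q-R-1)z_h$.

Let $h\in N$. Ordinary rounds contribute at most $\gamma_h\pi_u\le4\gamma_h$, by (B3) and (B4). She prefers her good in each of the $R$ rounds to the corresponding good in (a). A good in (b) for a round with interval $I$ is worth at most $z_h-\delta_h(I^{+1})$ to her. So the $Q-R$ goods in (b), (c), and (d) are worth at most $(Q-R)z_h-4\gamma_h$. Her envy is at most $z_h\le1$.

Let $h\in S$. Ordinary rounds contribute at most $0$, by (B5). Her goods in the $R$ rounds are at least as good as those in (a), except when her own target was planted with her. That round costs her at most $1$, and so does giving back a good. By~\eqref{eq:gap} and the choice of her reserve, she values each of its goods at most $z_h-(1-\theta)$. Her envy is at most $2+z_h-3(1-\theta)\le1$.

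\medskip
The allocation is complete and safe, and $t$ members hold their own targets. This settles Case~3.

Finally, each random choice in the three cases succeeds with probability $1-o(1)$. Its success can be checked in polynomial time, so it can be repeated on failure. All other steps consist of polynomially many picks, rotations, matching computations, and searches over intervals. This proves Theorem~\ref{thm:hits}, and with it Theorem~\ref{thm:main}.\qed

\section{Discussion}
For additive valuations and social impact, the price of $\EF1$ is polynomially smaller than $n^2$. We have not determined it: it lies between $n$ and $O(n^{1.99})$. We did not optimize the exponent, and the improvement takes effect only for very large $n$.

A linear bound seems to need a further idea. To serve $t$ agents, our construction spends about $t^2$ rounds on planting, and the goods of $\Delta$ suffice for at most $n$ rounds. Even without the other losses in our analysis, this would lead only to $O(n^{3/2})$. It would therefore be useful to know whether many targets can be planted in a single round. It would also be interesting to obtain a corresponding result for chores.

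\end{document}
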